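# The Cost of Rounding a Fractional Assignment: Tight Integrality Gaps for Arrangement Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how far the optimum of an arrangement problem can drop when permutations are replaced by doubly stochastic matrices and the objective polynomial is left unchanged.

For forms of degree $d\ge2$ with one coefficient in $[-1,1]$ for each ordered $d$-tuple of variables, the worst additive gap is $\Theta(\min\{1,\sqrt{d^3/n}\})\,n^d$. For the Quadratic Assignment Problem with bounded coefficients this is $\Theta(n^{3/2})$.

We also consider placing a graph of minimum degree $\Delta$ on given points of a metric space so as to minimize the total edge length. Here the worst ratio, over instances of all sizes, tends to $1$ at a rate set by the geometry. It is $1+\Theta(\Delta^{-1/3})$ for general metrics, $1+\Theta(\sqrt{\log\Delta/\Delta})$ for Euclidean spaces of dimension at least two, and $1+\Theta(\Delta^{-1/2})$ for the line. We determine the rate for every $\ell_p$ norm. All upper bounds come from randomized polynomial-time rounding.

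## 1 Introduction

An assignment of $n$ vertices to $n$ locations is an integral solution of

$$\sum_j x_{ij}=1\quad\forall i\in[n],\qquad \sum_i x_{ij}=1\quad\forall j\in[n],\qquad x_{ij}\ge0 .\tag{1}$$

Let $\mathcal A$ be the set of integral solutions, which we identify with permutations, and let $\mathcal B$ be the set of all solutions. An *arrangement problem* asks for the minimum of a polynomial over $\mathcal A$. If the polynomial is linear, its minima over $\mathcal A$ and $\mathcal B$ agree. In higher degree they need not.

Arora, Frieze and Kaplan [AFK02] gave an algorithm for the Quadratic Assignment Problem (QAP) with bounded coefficients whose output is within $\epsilon n^2$ of the *fractional* optimum. In particular the two optima differ by $o(n^2)$. They also obtained multiplicative guarantees for arranging a dense graph on a line or a grid, where the optimum is large enough to absorb an additive error.

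This paper asks how large the difference between the two optima really is. Every method that solves the fractional problem and then rounds must pay this difference, however much time it spends.

We give two answers. For bounded polynomials we find the additive gap for all $n$ and all degrees. For graph arrangement in a metric space we find the multiplicative gap as a function of the minimum degree. The second answer needs neither density nor a lower bound on the optimum, and it does not depend on $n$. It does depend on the smoothness of the metric: the Manhattan plane is as bad as any metric space, while the Euclidean plane is worse than the line by a factor $\sqrt{\log\Delta}$.

Both answers come from one procedure. As in [AFK02], it merges permutations in pairs by cutting their alternating cycles and tossing a coin for each piece. The metric tells it where to cut, and it closes each piece into a cycle, so no vertex is ever left unassigned.

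### 1.1 Related Work

The rounding of [AFK02] preserves linear functions approximately, and polynomials are handled by linearization. Chekuri, Vondrák and Zenklusen [CVZ11] and Bansal [B19] sharpened the linear guarantee. They leave each vertex unmatched with probability at most $\delta$ and obtain Chernoff bounds whose exponent is weaker by a factor of order $\delta$. With linearization this bounds the QAP gap by $\tilde O(\delta n^2+n\sqrt{n/\delta})$, that is, by $\tilde O(n^{5/3})$. This is the best general bound we can extract from earlier work.

Multiplicative gaps for this kind of relaxation have been studied for graph edit distance. Pikhurko [P10] proved a factor of $3$, and our Lemma 4.1(c) is an argument of the same kind. Breitung, Gervens and Grohe [BGG26] prove an upper bound of $2$ and a lower bound of $4/3$. We know of no earlier tight bounds in terms of the minimum degree.

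The fractional problem is not convex, and minimum metric QAP has no polynomial-time constant-factor approximation unless P = NP [Q86]; see [HLS09] for special cases. Our results concern the rounding step, whatever method supplies the fractional solution.

Our cutting rule is a discrete, vertex-weighted relative of the surgery lemma of Hernandez and Spector [HS20], which splits a closed curve into loops that have little length in any ball. Chen, Goodman, Hernandez and Spector [CGHS25] give a version in metric spaces. We sum errors geometrically over halving rounds, as in [LSV86], and Lemma 4.2 uses the Vitali covering argument.

### 1.2 Degree-$d$ Arrangement Problems

As in Section 3 of [AFK02], we write a polynomial as a sum over ordered tuples.

**Definition 1** A *bounded form of degree $d$* is a function
$$f(x)=\sum_{e_1,\dots,e_d\in[n]^2}a(e_1,\dots,e_d)\,x_{e_1}\cdots x_{e_d},\qquad |a(e_1,\dots,e_d)|\le1 .$$

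On $\mathcal B$ we have $|f|\le n^d$. The case $d=2$ is the QAP.

**Theorem 1.1** *Let $n,d\ge2$.*

*(a) There is a randomized polynomial-time algorithm that, given $x\in\mathcal B$ and $d$, outputs $\pi\in\mathcal A$ such that every bounded form $f$ of degree $d$ satisfies*
$$|\mathbf E f(\pi)-f(x)|\le14\sqrt{d^3/n}\;n^d .$$

*(b) There are a bounded form $f$ of degree $d$ and a point $x\in\mathcal B$ such that every $\pi\in\mathcal A$ satisfies*
$$f(\pi)\ge f(x)+\Omega\big(\min\{1,\sqrt{d^3/n}\}\big)\,n^d,$$
*with an absolute implied constant.*

**Remark:** The theorem has a statistical reading. If $d=o(n^{1/3})$, then $d$ random pairs $(i,\pi(i))$ from the rounded permutation are indistinguishable from $d$ independent samples from the distribution $x/n$. For the uniform matrix, a uniform permutation achieves this up to the birthday bound $\sqrt n$. By (b), the threshold for the worst $x$ is $n^{1/3}$.

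### 1.3 Arrangement Problems in Metric Spaces

METRIC ARRANGEMENT: We are given symmetric weights $w_{uv}\ge0$ on pairs of vertices, with $w_{vv}=0$, and a metric $\rho$ on the locations. Distinct locations may be at distance zero. The goal is to minimize over $\mathcal A$ the function
$$c(x)=\sum_{\{u,v\}}w_{uv}\sum_{i,j}x_{ui}x_{vj}\,\rho(i,j).$$

Put $w_v=\sum_u w_{uv}$. The weights are *$\Delta$-spread* if $w_v>0$ and $w_{uv}\le w_v/\Delta$ for all $u,v$. For an unweighted graph this says that the minimum degree is at least $\Delta$.

The *gap* of a class of metrics is the supremum of $\min_{\mathcal A}c/\min_{\mathcal B}c$ over all $\Delta$-spread instances, of any size, whose metric is in the class. We read $0/0$ as $1$.

**Theorem 1.2** *For $\Delta\ge2$ the gaps are as follows.*

| Locations | Gap |
|---|---|
| any metric space | $1+\Theta(\Delta^{-1/3})$ |
| points of $\ell_1^D$ or of $\ell_\infty^D$ | $1+\Theta(\Delta^{-1/3})$ |
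| points of $\ell_p^D$, $1<p<2$ | $1+\Theta(\Delta^{-p/(p+2)})$ |
| points of $\ell_p^D$, $2\le p<\infty$ | $1+\Theta(\sqrt{\log\Delta/\Delta})$ |
| points of the line, or of an arbitrary tree | $1+\Theta(\Delta^{-1/2})$ |
| the points $1,\dots,n$ of the line | $1+\Theta(\Delta^{-1})$ |

*Here $D\ge2$ is any dimension, and the implied constants depend only on $p$. The lower bounds hold for unweighted graphs. The upper bounds are achieved in expectation by polynomial-time rounding of any given $x\in\mathcal B$.*

The last row is MINIMUM LINEAR ARRANGEMENT. It is elementary and is included for comparison. The other upper bounds follow from one theorem, which we now state.

For locations $a,a',b,b'$ put $s=\rho(a,a')$, $t=\rho(b,b')$ and
$$Q(a,a';b,b')=\rho(a,b)+\rho(a',b')-\rho(a,b')-\rho(a',b).$$
The triangle inequality gives $|Q|\le2\min\{s,t\}$. Let $\omega_0=2$. For $j\ge1$ let $\omega_j$ be the least nonnegative number such that
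$$Q\le\omega_j\min\{s,t\}\qquad\text{whenever }\rho(a',b')>2^j\max\{s,t\}.$$
Thus $\omega_j\le2$, and $\omega_j$ measures how strongly two short, distant moves can interact.

**Theorem 1.3** *Let the weights be $\Delta$-spread with $\Delta\ge1$, let $k\ge1$ be an integer, and put*
$$S_k=\sum_{j=0}^{k-1}2^j\omega_j,\qquad \epsilon=\sqrt{S_k/\Delta}+2^{-k}\omega_k .$$
*Any $x\in\mathcal B$ can be rounded in randomized polynomial time to $\pi\in\mathcal A$ with $\mathbf E\,c(\pi)\le(1+O(\epsilon))\,c(x)$. The implied constant is absolute.*

## 2 The rounding procedure

The procedure takes $x\in\mathcal B$, a metric $\rho$ on the locations, positive vertex weights $w_v$, and a parameter $0<\gamma\le1/2$. It has a decomposition phase and a merge phase.

**Notation:** We write $Av$ for the location of $v$ under a permutation $A$, and put
$$\operatorname{dist}(A,B)=\sum_v w_v\,\rho(Av,Bv).$$
The norm $\|\cdot\|_1$ of a matrix is the sum of the absolute values of its entries.

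### 2.1 The decomposition phase

By the Birkhoff–von Neumann theorem we can write $x$, in polynomial time, as the mean of a distribution on at most $n^2$ permutations. Let $L_0$ be the least power of two that is at least $n$. Draw $L_0$ permutations independently from this distribution.

### 2.2 The merge operator

The *cycles* of a pair $(A,B)$ of permutations are the cycles of $A^{-1}B$ on the vertices. The permutations $A$ and $B$ map each cycle onto the same set of locations. Hence choosing one of them on each cycle gives a permutation.

The *step* of $v$ is $s_v=\rho(Av,Bv)$, and the *mass* of a vertex set $X$ is $\mu(X)=\sum_{v\in X}w_vs_v$. The total mass is $\operatorname{dist}(A,B)$.

For distinct $u,v$ on one cycle, the *arc* $(u,v]$ consists of the vertices after $u$, up to and including $v$. Given $\eta>0$, this arc is *cheap* if
$$(w_u+w_v)\,\rho(Bu,Bv)\le\eta\,\mu((u,v]).$$
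A cycle is *$\eta$-straight* if it can be listed in cyclic order as $v_1,\dots,v_l$ so that no arc $(v_i,v_j]$ with $1\le i<j<l$ is cheap.

**CUT:**

*Given:* Permutations $A,B$ and a number $0<\eta\le1/2$.

*Procedure:* Initially every cycle is unfinished. While there is an unfinished cycle $C$, do the following. If $C$ has no cheap arc, declare it finished. Otherwise take a cheap arc $(u,v]$ of $C$ with the fewest vertices and exchange $Bu$ with $Bv$. The arc becomes a cycle of its own, which is declared finished, and the rest of $C$ becomes an unfinished cycle. Steps, masses and cheapness always refer to the current $B$.

**Lemma 2.1** *CUT makes at most $n$ exchanges. If $B'$ is the final value of $B$, then every cycle of $(A,B')$ is $\eta$-straight, and*
$$\operatorname{dist}(B,B')\le2\eta\operatorname{dist}(A,B).$$

*Proof.* Each exchange finishes at least one vertex, and finished cycles are never altered.

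A cycle with no cheap arc is straight. When an arc $v_1,\dots,v_l$ is cut off, $v_l$ is its only vertex at which $B$ changes. The arcs $(v_i,v_j]$ with $i<j<l$ are therefore unaffected, and by minimality they are not cheap.

Cutting off an arc of mass $b$ moves $B$ by at most $\eta b$ in the distance $\operatorname{dist}$. It removes mass $b$ from the unfinished vertices and raises the mass of $u$ by at most $w_u\rho(Bu,Bv)\le\eta b$. So the masses $b$ of all the arcs cut off sum to at most $\operatorname{dist}(A,B)/(1-\eta)$. The bound follows. ∎

**MERGE:**

*Given:* Permutations $A,B$ and a number $\eta$.

*Procedure:* Compute $B'$ by CUT. On each cycle of $(A,B')$, choose $A$ or $B'$ by an independent fair coin.

The merge phase runs in rounds. A round starts with $L$ permutations, pairs them arbitrarily as $(A_i,B_i)$, and merges each pair with
$$\eta=\gamma/\sqrt L .$$
The rounds have $L=L_0,L_0/2,\dots,2$, and the last one produces the output $\pi$.

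To analyze a round, let $y$ be the average of the $A_i$ and $B_i$. Let $y'$ be the average of the $A_i$ and $B'_i$, and let $z$ be the average of the $L/2$ merged permutations. Then
$$z=y'+\sum_C\xi_C\,\delta_C .\tag{2}$$
Here $C$ ranges over the cycles of all the pairs $(A_i,B'_i)$, the $\xi_C$ are independent uniform signs, and $\delta_C$ is $(A_i-B'_i)/L$ restricted to the rows in $C$. The right side of (2) lies in $\mathcal B$ for all real $\xi_C\in[-1,1]$.

## 3 The gap for degree-$d$ arrangement

In this section we prove Theorem 1.1. Put $F=f/n^d$. For $y\in\mathcal B$, the value $F(y)$ is the expectation of $a(e_1,\dots,e_d)$ when the cells $e_i$ are drawn independently from the distribution $y/n$.

### 3.1 The upper bound

If $d>n/4$ the claim is trivial. Otherwise run the procedure with unit weights, with distance $1$ between distinct locations, and with $\gamma=\sqrt{d/n}$.

Let $y$ be the average of the $L_0$ sampled permutations. Drawing a cell from $y/n$ means choosing one of them and then one of its cells. If $d$ draws choose distinct indices in $[L_0]$, their cells are independent samples from $x/n$. This fails with probability at most $d^2/(2L_0)$, so
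$$|\mathbf EF(y)-F(x)|\le d^2/n\le\sqrt{d^3/n}.$$

Now fix the start of a round. By Lemma 2.1, $B'_i$ differs from $B_i$ in at most $2\eta n$ rows, so $\|y-y'\|_1\le2\eta n$. Replacing the $d$ factors one at a time gives
$$|F(y')-F(y)|\le d\,\|y-y'\|_1/n\le2d\eta .$$

On a cycle of length $l\ge3$ every step is $1$, and straightness gives $2>\eta(l-2)$. Hence every cycle has length at most $3/\eta$. Since $\|\delta_C\|_1\le2|C|/L$,
$$\sum_C\|\delta_C\|_1^2\le\frac4{L^2}\cdot\frac{Ln}2\cdot\frac3\eta=\frac{6n}{L\eta}.$$

At any point of $\mathcal B$, the second derivative of $F$ in direction $\delta$ is at most $d^2\|\delta\|_1^2/n^2$ in absolute value. Add the terms of (2) one at a time. Each has mean zero and all partial sums lie in $\mathcal B$, so Taylor's formula gives
$$|\mathbf EF(z)-F(y')|\le\frac{d^2}{2n^2}\sum_C\|\delta_C\|_1^2\le\frac{3d^2}{L\eta n}.$$

With $\eta=\sqrt{d/(nL)}$, the two errors of the round add up to $5L^{-1/2}\sqrt{d^3/n}$. The sum of $L^{-1/2}$ over the rounds is less than $5/2$. This proves (a). ∎

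### 3.2 The lower bound

Take indices modulo $n$ and let $x_{i,i}=x_{i,i+1}=1/2$. Give each cell a sign: $\sigma(i,i)=1$, $\sigma(i,i+1)=-1$, and $\sigma=0$ elsewhere. Let $l=\lceil\sqrt{n/d}\rceil$, and fix $b=\lfloor n/l\rfloor\ge n/(2l)$ disjoint *blocks* of $l$ consecutive rows.

We take $a=(a_1+a_2)/2$, where:

- $a_1(e_1,\dots,e_d)$ is $1$ if some $e_i$ has sign $0$, and is $0$ otherwise.
- $a_2(e_1,\dots,e_d)=\sigma(e_i)\sigma(e_j)$, where $i<j$ is the lexicographically first pair whose rows lie in a common block. If there is no such pair, $a_2=0$.

The rows of the sampled cells are independent and uniform. Let $Z$ count the pairs of samples that share a block, and let $q=\Pr[Z>0]$. One pair shares a block with probability $\beta=bl^2/n^2\ge l/(2n)$. Two different pairs both do so with probability at most $2\beta^2$. Thus $\mathbf EZ^2\le\mathbf EZ+2(\mathbf EZ)^2$, and
$$q\ge\frac{\mathbf EZ}{1+2\,\mathbf EZ}=\Omega(\min\{1,d^2l/n\}).$$

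For $y\in\mathcal B$ and a block $I$, let $\bar\sigma_I(y)$ be the mean sign of a cell drawn from $y/n$, given that its row is in $I$. Conditioning on the block, if any, of each sample gives
$$\mathbf E\,a_2=\frac qb\sum_I\bar\sigma_I(y)^2\ge0 .$$
In particular $F(x)=0$.

Let $\pi$ be a permutation that uses $k$ cells of sign $0$. Suppose $|\bar\sigma_I(\pi)|<1$. Then either $I$ contains the row of such a cell, or $I$ contains rows $i,i+1$ of opposite signs. In the second case injectivity forces $\pi(i)=i$ and $\pi(i+1)=i+2$, so column $i+1$ is covered by a cell of sign $0$. Hence at most $2k$ blocks have $|\bar\sigma_I(\pi)|<1$.

If $k\le b/4$, then $\mathbf E\,a_2\ge q/2$. If $k>b/4$, then
$$\mathbf E\,a_1\ge1-\Big(1-\frac1{8l}\Big)^d=\Omega(\min\{1,d/l\}).$$
By the choice of $l$, both bounds are $\Omega(\min\{1,\sqrt{d^3/n}\})$. This proves (b). ∎

## 4 Rounding in metric spaces

The difficulty in the metric case is that steps and vertex weights may vary over arbitrarily many scales, and a straight cycle may be very long. We show that a straight cycle nevertheless has few pairs of vertices that are close together, in a suitably weighted sense.

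### 4.1 Consequences of the triangle inequality

Extend $c$ to the symmetric bilinear form
$$c(x,y)=\tfrac12\sum_{u,v}w_{uv}\sum_{i,j}x_{ui}y_{vj}\,\rho(i,j),$$
so that $c(x)=c(x,x)$.

**Lemma 4.1** *Let $A,B\in\mathcal A$ and $y\in\mathcal B$.*

*(a) $|c(A,y)-c(B,y)|\le\frac12\operatorname{dist}(A,B)$.*

*(b) $\operatorname{dist}(A,B)\le2c(A,y)+2c(B,y)$.*

*(c) If $M$ is a random permutation with mean $y$, then $\mathbf E\,c(M)\le3c(y)$.*

*Proof.* We have
$$|\rho(Au,j)-\rho(Bu,j)|\le\rho(Au,Bu)\le\rho(Au,j)+\rho(Bu,j).$$
Multiplying by $w_{uv}y_{vj}$ and summing gives (a) and (b).

For (c), let $M',M''$ be independent copies of $M$. Then
$$\rho(Mu,Mv)\le\rho(Mu,M'v)+\rho(M'v,M''u)+\rho(M''u,Mv),$$
and each term on the right has mean $\sum_{i,j}y_{ui}y_{vj}\rho(i,j)$. ∎

### 4.2 Close pairs on a straight cycle

Call two vertices $u,v$ of a cycle of $(A,B)$ *$\theta$-close* if $\rho(Bu,Bv)\le\theta\max\{s_u,s_v\}$.

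**Lemma 4.2** *Let $C$ be an $\eta$-straight cycle and let $\eta\le1\le\theta$. Then*
$$\sum_{\{u,v\}\subseteq C,\ \theta\text{-close}}\min\{w_u,w_v\}\min\{s_u,s_v\}=O(\theta/\eta)\,\mu(C).$$

*Proof.* Put $\Lambda=\theta/\eta$. We start with a growth bound. Suppose that every $u$ in a set $X\subseteq C$ has $w_u\le W$ and $s_u\le s$, and that all the $Bu$ lie within $2\theta s$ of one location. Then
$$\mu(X)\le10\Lambda Ws .\tag{3}$$
To see this, list $C$ as $v_1,\dots,v_l$ as in the definition of straightness. Let $v_i$ and $v_j$ be the first and last vertices of $X\setminus\{v_l\}$, if that set is nonempty. If $i<j$, the arc $(v_i,v_j]$ is not cheap, so its mass is at most $2W\cdot4\theta s/\eta$. The vertices $v_i$ and $v_l$ contribute at most $2Ws$ more to $\mu(X)$. This proves (3).

Vertices with step zero contribute nothing to the sum in the lemma, so we ignore them. Let
$$N(v)=\{u\in C:\ s_u\le s_v,\ \rho(Bu,Bv)\le\theta s_v\}.$$
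It suffices to bound $\sum_v\sum_{u\in N(v)}\min\{w_u,w_v\}\,s_u$. For $i\in\mathbb Z$ let $C_i=\{u\in C:2^{i-1}<w_u\le2^i\}$.

Fix $v\in C_j$. By (3), the vertices of $N(v)$ in the classes $i\le j$ contribute at most $20\Lambda w_vs_v$ in total. A class $i>j$ contributes $w_vs_v\,\phi_i(v)$, where
$$\phi_i(v)=\frac1{s_v}\sum_{u\in N(v)\cap C_i}s_u\le20\Lambda,$$
again by (3). The classes with $\phi_i(v)\le\Lambda2^{-(i-j)/2}$ contribute at most $3\Lambda w_vs_v$ together.

It remains to handle, for $i>j$, the sets
$$X_{ij}=\{v\in C_j:\ \phi_i(v)>\Lambda2^{-(i-j)/2}\}.$$
Scan $X_{ij}$ in nonincreasing order of step, and select $v$ if $N(v)$ is disjoint from the sets $N(\cdot)$ of the vertices selected so far. Let $Y$ be the selected set. Every $v'\in X_{ij}$ then has some $v\in Y$ with $s_{v'}\le s_v$ and $\rho(Bv',Bv)\le2\theta s_v$. By (3), the definition of $X_{ij}$, and disjointness,
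$$\mu(X_{ij})\le10\Lambda2^j\sum_{v\in Y}s_v\le10\cdot2^{j}\,2^{(i-j)/2}\sum_{u\in C_i}s_u\le20\cdot2^{-(i-j)/2}\mu(C_i).$$
So the remaining contribution is at most $20\Lambda\sum_i\sum_{j<i}\mu(X_{ij})=O(\Lambda)\,\mu(C)$. ∎

### 4.3 Proof of Theorem 1.3

If $\epsilon>1/2$, a single sampled permutation suffices by Lemma 4.1(c). Otherwise run the procedure with the given metric, the weights $w_v$, and $\gamma=\sqrt{S_k/\Delta}$.

By independence and Lemma 4.1(c), the average of the sampled permutations has expected cost at most $(1+2/L_0)\,c(x)$. Since $L_0\ge n\ge\Delta$, this factor is $1+O(\epsilon)$.

Now fix the start of a round. Lemma 4.1(b) gives $\sum_i\operatorname{dist}(A_i,B_i)\le2L\,c(y)$. By Lemmas 4.1(a) and 2.1,
$$c(y')-c(y)=c(y'-y,y')+c(y'-y,y)\le\frac1L\sum_i\operatorname{dist}(B_i,B'_i)\le4\eta\,c(y).\tag{4}$$

By (2), $\mathbf E\,c(z)=c(y')+\sum_Cc(\delta_C)$. For a cycle $C$ of $(A_i,B'_i)$,
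$$c(\delta_C)=\frac1{L^2}\sum_{\{u,v\}\subseteq C}w_{uv}\,Q_{uv},\qquad Q_{uv}=Q(A_iu,B'_iu;A_iv,B'_iv).$$

Suppose $u,v$ are $2^k$-close, and let $j\ge0$ be least such that they are $2^{j+1}$-close. Then $j<k$ and $Q_{uv}\le\omega_j\min\{s_u,s_v\}$. Also $w_{uv}\le\min\{w_u,w_v\}/\Delta$, so Lemma 4.2 applies to the pairs with each value of $j$. If $u,v$ are not $2^k$-close, then $Q_{uv}\le2^{-k}\omega_k\,\rho(B'_iu,B'_iv)$. Therefore
$$\sum_Cc(\delta_C)\le\frac1{L^2}\sum_i\left(O\Big(\frac{S_k}{\eta\Delta}\Big)\operatorname{dist}(A_i,B'_i)+2^{-k}\omega_k\,c(B'_i)\right).$$

Parts (b) and (c) of Lemma 4.1, applied to $y'$, give $\sum_i\operatorname{dist}(A_i,B'_i)\le2L\,c(y')$ and $\sum_ic(B'_i)\le3L\,c(y')$. Together with (4) and $\eta=\gamma/\sqrt L$, this yields
$$\mathbf E\,c(z)\le(1+4\eta)\left(1+O\Big(\frac{S_k}{L\eta\Delta}+\frac{2^{-k}\omega_k}{L}\Big)\right)c(y)\le\Big(1+O\Big(\frac\epsilon{\sqrt L}\Big)\Big)c(y).$$
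The product of these factors over all rounds is $1+O(\epsilon)$. ∎

The upper bounds in the first five rows of Theorem 1.2 now follow from the estimates of $\omega_j$ in Section 7.

- In any metric $\omega_j\le2$. Taking $2^k=\Theta(\Delta^{1/3})$ gives $\epsilon=O(\Delta^{-1/3})$.
- In $\ell_p$ with $1<p<2$ we have $S_k=O(2^{k(2-p)})$ and $2^{-k}\omega_k=O(2^{-kp})$. Take $2^k=\Theta(\Delta^{1/(p+2)})$.
- In $\ell_p$ with $2\le p<\infty$ we have $S_k=O(k)$ and $2^{-k}\omega_k=O(4^{-k})$. Take $2^k=\Theta(\Delta^{1/4})$.
- In a tree $\omega_1=0$. Take $k=1$.

### 4.4 Minimum Linear Arrangement

On evenly spaced points, sorting does better. Independently for each $v$, choose a location $j_v$ according to row $v$ of $x$, and then a uniform real $X_v\in(j_v-1,j_v)$. Let $\pi$ sort the vertices by $X_v$.

The densities of all the $X_v$ sum to $1$ on $(0,n)$. So, given $X_u$ and $X_v$, the expected number of vertices between $u$ and $v$ is at most $|X_u-X_v|\le|j_u-j_v|+1$. Hence
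$$\mathbf E\,c(\pi)\le c(x)+\sum_vw_v .$$

Under any permutation, at most $\Delta/2$ other vertices lie within distance $\Delta/4$ of $v$, and they carry at most half of $w_v$. Thus $c(\pi)\ge\frac\Delta{16}\sum_vw_v$, which gives $(1-16/\Delta)\,\mathbf E\,c(\pi)\le c(x)$. For $\Delta<32$ use Lemma 4.1(c) instead.

Conversely, take the complete graph on $n=\lceil\Delta\rceil+1$ vertices. All permutations have the same cost, and the uniform matrix has $1-1/n$ times that cost. This proves the last row of Theorem 1.2.

## 5 Lower bounds in metric spaces

We construct instances with one long alternating cycle that is too expensive to cut. All its vertices must then move together, whereas the fractional cost treats them as independent.

### 5.1 A ring of movers

Let $z_0,\dots,z_{M-1}$ be distinct points of a metric space, called *sites*. Indices are taken modulo $M$, and $|k|_M$ is the distance from $k$ to the nearest multiple of $M$.

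There are $M$ *movers*. Mover $i$ has nonnegative integers $n_{il}$ with $\sum_ln_{il}\ge\Delta$, and pays
$$P_i(k)=\sum_ln_{il}\,\rho(z_k,z_l)$$
at site $k$. Let $H$ be a graph on the movers. For a permutation $\pi$ of $\mathbb Z_M$ put
$$P(\pi)=\sum_iP_i(\pi(i)),\qquad H(\pi)=\sum_{ij\in H}\rho(z_{\pi(i)},z_{\pi(j)}).$$
For $t\in\{0,1\}$ let $\pi_t(i)=i+t$.

**Lemma 5.1** *Suppose that there are numbers $\alpha>0$, $\lambda_k$ and $\nu_i$ with the following properties.*

*(i) For all $i,k$,*
$$P_i(k)-\lambda_k-\nu_i\ge2\alpha\min\{|k-i|_M,\,|k-i-1|_M\},$$
*with equality when $k\in\{i,i+1\}$.*

*(ii) $H(\pi_0)=H(\pi_1)$, and for every $\pi$ and $t\in\{0,1\}$,*
$$H(\pi)\ge H(\pi_t)-\alpha\sum_i|\pi(i)-i-t|_M .$$

*Then there is an unweighted instance of minimum degree at least $\Delta$, whose locations are copies of the sites, with integral optimum $K=P(\pi_0)+H(\pi_0)$ and fractional optimum at most*
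$$K-\tfrac14\sum_{ij\in H}Q(z_i,z_{i+1};z_j,z_{j+1}).$$

*Proof.* Let $R$ be a large integer. For $0\le k<M$, put $R+2k+1$ locations at $z_k$ and create a clique $V_k$ on $R+2k$ vertices. Add the movers and the edges of $H$, and join mover $i$ to $n_{il}$ vertices of $V_l$ for each $l$. For large $R$ the minimum degree is at least $\Delta$.

Splitting a clique between sites costs at least $(R-1)\min_{k\ne l}\rho(z_k,z_l)$, which exceeds $K$ for large $R$. Suppose no clique is split. If $R>2M$, each site holds at most one clique, and $V_k$ fits at $z_l$ only if $k\le l$. So every $V_k$ sits at $z_k$ and leaves one spare location there. The movers fill the spare locations according to some permutation $\pi$, at cost $P(\pi)+H(\pi)$.

Write $\pi(i)\equiv i+t_i+e_i \pmod M$ with $t_i\in\{0,1\}$ and $|e_i|$ as small as possible, and let $E=\sum_i|e_i|$. By (i), $P(\pi_0)=P(\pi_1)$ and $P(\pi)\ge P(\pi_0)+2\alpha E$.

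Since $\pi$ is a permutation, $\sum_i(t_i+e_i)\equiv0\pmod M$. So $\sum_it_i$ is within $E$ of $0$ or of $M$, and all but at most $E$ of the $t_i$ have a common value $t$. Then $\sum_i|\pi(i)-i-t|_M\le2E$, and (ii) gives $H(\pi)\ge H(\pi_0)-2\alpha E$. The integral optimum is therefore $K$.

Finally, keep each $V_k$ at $z_k$ and split mover $i$ equally between the spare locations at $z_i$ and $z_{i+1}$. This fractional assignment has the stated cost. ∎

**Remark:** Both optima are continuous in the distances, so in a normed space the coincident locations can be separated slightly. The gap is nonincreasing in $\Delta$, so it suffices to give examples for an unbounded sequence of values of $\Delta$ with bounded consecutive ratios.

### 5.2 The plane

Let $1\le r\le2$. Consider a norm on $\mathbb R^2$ that is invariant under changing the sign of either coordinate, with $\|(1,0)\|=\|(0,1)\|=1$ and
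$$\|(1,\tau)\|=1+\Theta(\tau^r)\qquad\text{for }0\le\tau\le1 .\tag{5}$$
Such a norm is monotone in the absolute value of each coordinate.

For $1\le p\le2$, the space $\ell_p^2$ qualifies with $r=p$. For $2<p<\infty$ it qualifies with $r=2$ in the basis $2^{-1/p}(1,\pm1)$, in which $\|(1,\tau)\|^p=\frac12((1+\tau)^p+(1-\tau)^p)$. The space $\ell_\infty^2$ is isometric to $\ell_1^2$.

Let $m$ be a large multiple of $8$, and put $h=m^{r/(r+1)}$ and $M=m+3$. The sites form a zigzag closed up by two *corners*:
$$z_k=\begin{cases}(k,0)&k\text{ even}\\(k,h)&k\text{ odd}\end{cases}\quad(0\le k\le m),\qquad z_{m+1}=(m,-m),\qquad z_{m+2}=(0,-m).$$

Put $g(t)=\|(t,h)\|-t$ and $G=\sum_{t=1}^mg(t)$. The function $g$ is nonnegative and nonincreasing. By (5) it is $\Theta(h)$ for $t\le h$ and $\Theta(h^rt^{1-r})$ for $t\ge h$. Since $h^{r+1}=m^r$,
$$G=\Theta(m^2/h)\quad\text{if }r<2,\qquad G=\Theta\big((m^2/h)\log m\big)\quad\text{if }r=2 .\tag{6}$$

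Let $\Delta=\lceil2m+4G\rceil=\Theta(G)$, let $\alpha=\Delta/2$, and let
$$P_i(k)=\Delta\big(\rho(z_k,z_i)+\rho(z_k,z_{i+1})\big).$$
The graph $H$ joins $i$ and $j$ whenever $m/4\le i<j<3m/4$ and $j-i$ is odd.

*Condition (i).* Take $\lambda_k=0$ and $\nu_i=\Delta\rho(z_i,z_{i+1})$. Each corner is at distance at least $m$ from every other site. It follows that $\rho(z_k,z_l)\ge|k-l|_M$ for all $k,l$. So it suffices to show, for $k\notin\{i,i+1\}$, that one of $z_i,z_{i+1}$ is at distance at least $\rho(z_i,z_{i+1})$ from $z_k$.

- If $i<m$ and $z_k$ is on the zigzag, take the one whose height differs from that of $z_k$.
- If $i<m$ and $z_k$ is a corner, take the one at height $h$. Its distance from $z_k$ is at least $m+h\ge\|(1,h)\|$.
- If $i\ge m$, then $\rho(z_i,z_{i+1})=m$ and one of the two is a corner.

*Condition (ii).* Under both $\pi_0$ and $\pi_1$, an edge $ij$ of $H$ has length $|i-j|+g(|i-j|)$. Let $\kappa_i=|\pi(i)-i-t|_M$.

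For $m/4\le i<3m/4$, the first coordinates of $z_{\pi(i)}$ and $z_{i+t}$ differ by at most $4\kappa_i$. Indeed, they differ by exactly $\kappa_i$ if $\kappa_i\le m/4$, and they never differ by more than $m$.

So an edge $ij$ keeps its length if $\kappa_i=\kappa_j=0$, and otherwise shrinks by at most $g(|i-j|)+4\kappa_i+4\kappa_j$. Degrees in $H$ are at most $m/4$, so the total decrease is at most $(2G+m)\sum_i\kappa_i\le\alpha\sum_i\kappa_i$.

*The gap.* For an edge of $H$ with $j-i=t$,
$$Q(z_i,z_{i+1};z_j,z_{j+1})=2\|(t,h)\|-(t+1)-(t-1)=2g(t).$$
Each odd $t\le m/4$ occurs for at least $m/4$ edges. By monotonicity, the values $g(t)$ for these $t$ sum to at least $G/8$. Hence the fractional assignment saves at least $mG/64$.

By (6), $K=O(\Delta mh+m^3)=O(Gmh)$. The gap is therefore $1+\Omega(1/h)$.

For $r<2$, (6) gives $\Delta=\Theta(h^{(r+2)/r})$, so $1/h=\Theta(\Delta^{-r/(r+2)})$. For $r=2$ it gives $\Delta=\Theta(h^2\log h)$, so $1/h=\Theta(\sqrt{\log\Delta/\Delta})$. This proves the lower bounds in the first four rows of Theorem 1.2.

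### 5.3 The line

On the line, a mover attached only to $z_i$ and $z_{i+1}$ could sit anywhere between them at no extra cost. We prevent this with a linear term and quadratic values $\lambda_k$.

Let $M=m$ be even. For $0\le k<m$, let $z_k=k$ if $k$ is even and $z_k=3m+k$ if $k$ is odd. Sites of equal parity are within $m$ of each other, and sites of opposite parity are between $2m$ and $4m$ apart. In particular $|z_k-z_l|\ge|k-l|_M$.

Write $a=z_i$, $b=z_{i+1}$ and $q=z_k$, and note that $q=|q-z_0|$. Define
$$P_i(k)=4m\big[(a+b)\,|q-z_0|+3m\,|q-a|+3m\,|q-b|\big].$$
The coefficients are nonnegative integers whose sum is at least $\Delta=24m^2$. With $\lambda_k=4mq^2$ and $\nu_i=4m(ab+3m|a-b|)$,
$$P_i(k)-\lambda_k-\nu_i=4m\big[-(q-a)(q-b)+3m(|q-a|+|q-b|-|a-b|)\big].$$

Let $\delta\le\delta'$ be the distances from $q$ to $a$ and $b$, so that $m\le\delta'\le4m$. The bracket equals $\delta\delta'$ if $q$ lies between $a$ and $b$, and $(6m-\delta')\delta$ otherwise. In both cases it is at least $m\delta$, and it vanishes when $\delta=0$. So (i) holds with $\alpha=2m^2$.

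Let $H$ join every even mover to every odd mover. Then $H(\pi_0)=H(\pi_1)$, since both equal the sum of all distances between even and odd sites. A mover has $m/2$ edges in $H$, each of length at most $4m$, so (ii) holds.

Each of the $m^2/4$ edges of $H$ has $Q\ge4m-2m$, so the fractional assignment saves at least $m^3/8$. Since $K=O(m^4)$, the gap is $1+\Omega(1/m)=1+\Omega(\Delta^{-1/2})$. This completes the proof of Theorem 1.2. ∎

## 6 Conclusion

Merging permutations along their alternating cycles, with suitably chosen cuts, loses no more than a constant times the worst-case gap. This holds for bounded forms of every degree, for general metrics, and for each $\ell_p$ norm.

Our metric lower bounds in Section 5 use unevenly spread points and have $n$ much larger than $\Delta$. We do not know the true gap for the full grid in a fixed dimension $D\ge2$, where Theorem 1.2 gives only the upper bound $1+O(\Delta^{-1/3})$. The last two rows of that theorem show that even spacing can change the exponent. It would also be interesting to determine the metric gap as a function of both $n$ and $\Delta$.

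## 7 Four-Point Bounds

This section proves the estimates of $\omega_j$ used in Section 4.3. We need the following standard property of the Mazur map [BL00, Theorem 9.1]. Let $1<p<\infty$, $p'=p/(p-1)$ and $r=\min\{p,2\}$. The coordinatewise map $J(z)=\operatorname{sign}(z)|z|^{p-1}$ satisfies
$$\|J(z)-J(z')\|_{p'}\le C_p\|z-z'\|_p^{r-1}$$
for unit vectors $z,z'$ of $\ell_p$, where $C_p$ depends only on $p$.

**Lemma 7.1** *For points of a tree, $\omega_1=0$. For points of $\ell_p$ with $1<p<\infty$, $\omega_j=O(2^{-j(r-1)})$, with a constant depending only on $p$.*

*Proof.* In a tree, if $\rho(a',b')>s+t$, then the paths from $a$ to $a'$ and from $b$ to $b'$ are disjoint. Every route from one path to the other uses the same connecting segment, so the four distances in $Q$ cancel.

In $\ell_p$ we may assume that $j\ge2$ and, by symmetry, that $s\le t$. Let $R=\|a'-b'\|>2^jt$. For $0\le\tau\le1$ put
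$$z_\tau=a'+\tau(a-a')-b,\qquad z'_\tau=a'+\tau(a-a')-b' .$$
These vectors have norm at least $R/2$ and are at distance $t$ from each other. Their normalizations are therefore at distance at most $4t/R$. The gradient of the norm at $z\ne0$ is $J(z/\|z\|)$, so
$$Q=\int_0^1\Big\langle J\Big(\frac{z_\tau}{\|z_\tau\|}\Big)-J\Big(\frac{z'_\tau}{\|z'_\tau\|}\Big),\ a-a'\Big\rangle\,d\tau\le C_p\,(4\cdot2^{-j})^{r-1}s .\qquad∎$$
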